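\documentclass[10pt]{article}
\usepackage[top=2.0cm,bottom=2.5cm,left=2.0cm,right=2.0cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{Condition}{Condition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Bxi}{\boldsymbol{\xi}}
\newcommand{\Bc}{\mathbf{c}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\textbf{Optimal orders of convergence for truncated Gaussian approximations of smooth processes with inequality constraints imposed everywhere}}
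\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian process (GP) conditioned to be bounded, monotone or convex on $[0,1]^d$ is often replaced by a finite expansion whose Gaussian coefficients are truncated by $q$ linear inequalities, chosen so that the constraint holds everywhere. We determine the best order at which such models can approach the exact posterior distribution. We assume a fixed dimension, strictly feasible data, and a prior with full support whose paths have two more continuous derivatives than the order $\kappa$ of the constraint. The smallest Prokhorov error in the $C^\kappa$ norm is then $q^{-2/D}$, up to a factor $\sqrt{\log q}$. Here $D=d$ for boundedness and monotonicity, and $D=2d-1$ for convexity. The lower bound allows any basis, data-dependent knots, auxiliary variables and any log-concave distribution of the coefficients. For infinitely differentiable priors, such as the squared exponential one, the exponent is the same in every $L^p$ norm. Tensor grids attain it, so their dependence on the dimension cannot be removed within this class of models.
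\end{abstract}

\section{Introduction}

In computer experiments, the response is often known to be bounded, monotone or convex. A natural way to use this knowledge is to condition a Gaussian process (GP) on it. The resulting posterior involves a continuum of inequalities and has to be approximated. Several methods impose the inequalities at finitely many locations only \citep{Riihimaki2010,DaVeiga2012}. \citet{Maatouk2017} instead expand the process in a basis for which finitely many inequalities on the coefficients give the constraint on the whole domain.

\citet{LopezLopera2018} extended that construction to general sets of linear inequalities. Inference is thereby reduced to sampling a truncated multinormal vector. Their implementation uses a tensor grid, and their conclusions ask for better knot locations and for a version which avoids the cost of tensorisation. Both are instances of one question: with complete freedom in the basis, the covariance matrix and the inequalities, how many inequalities are needed to reproduce the constrained posterior to accuracy $\eps$?

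Later work reaches high dimensions by exploiting special structure, such as inactive variables \citep{Bachoc2022} or additivity \citep{LopezLopera2022}. The approximation theory mostly concerns the posterior mode, for which \citet{Bay2016} prove convergence and \citet{Grammont2024} give error bounds. For the whole distribution, \citet{Jensen2026} proves Wasserstein convergence of a spectral expansion on an interval, with the continuum constraint retained. We know of no lower bound for the posterior distribution which holds across bases and sets of inequalities.

Geometry alone does not settle the question. Approximating a curved convex body directly takes a number of facets polynomial in $1/\eps$ \citep{Gruber1993}. But a model may contain auxiliary variables, and then $O(\log(1/\eps))$ inequalities suffice for a Euclidean ball of fixed dimension \citep{BenTal2001}. There are lower bounds which allow auxiliary variables \citep{Yannakakis1991,Braun2015,Fawzi2021}, but they concern sets, whereas a statistical model must also distribute its mass correctly.

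We show that this last requirement removes the benefit of auxiliary variables. We obtain three results, for smooth priors with full support and strictly feasible data. Let $\kappa\in\{0,1,2\}$ be the order of the constraint, and put $D=d$ for boundedness and monotonicity and $D=2d-1$ for convexity. First, tensor constructions with $q$ inequalities have Prokhorov error $O(q^{-2/D}\sqrt{\log q})$. Second, any log-concave model whose linear inequalities imply the constraint everywhere needs at least $c\,\eps^{-D/2}$ of them to reach error $\eps$ in the $C^\kappa$ norm. Third, for infinitely differentiable priors, $\eps^{-D/2+o(1)}$ inequalities are needed even when paths are compared only in $L^1$.

The lower bounds come from paths which almost violate the constraint at one point. If a model gives these rare paths their correct probability, log-concavity forces the slack of one of its inequalities to be almost perfectly correlated with the constrained quantity at that point. One slack cannot do this for two well-separated points. We select the slack with Farkas' lemma, as in \citet{Yannakakis1991}.

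Section~\ref{sec:model} defines the models and states the main theorem. Section~\ref{sec:upper} treats tensor grids. Section~\ref{sec:lower} proves the lower bound in $C^\kappa$, and Section~\ref{sec:weak} extends it to $L^1$. Section~\ref{sec:concl} discusses consequences and limitations. Four supporting lemmas are proved in Appendix~\ref{app}.

\section{Constrained posteriors and their approximation}
\label{sec:model}

\subsection{The exact posterior distribution}

Let $\cD=[0,1]^d$ and $-\infty<\ell<u\le\infty$. Let $\cE_\kappa$ be the set of continuous functions on $\cD$ which take values in $[\ell,u]$ ($\kappa=0$), are non-decreasing in every variable ($\kappa=1$), or are convex ($\kappa=2$). For $f\in C^\kappa(\cD)$, define the slack function
\[
G_f(z)=\begin{cases}
f(x)-\ell\ \text{ or }\ u-f(x), & z=(x,-)\text{ or }(x,+), \quad \text{if }\kappa=0,\\
\partial_i f(x), & z=(x,i),\ 1\le i\le d, \quad \text{if }\kappa=1,\\
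v^\top\nabla^2f(x)\,v, & z=(x,v),\ \|v\|_\infty=1, \quad \text{if }\kappa=2.
\end{cases}
\]
We omit $(x,+)$ if $u=\infty$, and we identify $v$ with $-v$. The index $z$ ranges over a compact set $T$ of dimension
\[
D=d\quad(\kappa=0,1),\qquad D=2d-1\quad(\kappa=2).
\]
The margin $M(f)=\min_T G_f$ is concave in $f$, and $f\in\cE_\kappa$ if and only if $M(f)\ge0$. The data are values $y_1,\dots,y_n$ at distinct points $x_1,\dots,x_n$, with $n\ge0$.

\begin{Condition}\label{cond}
The prior is a GP with paths in $C^{\kappa+2}(\cD)$, and its law has full support in this space. There is $f_*\in C^\infty(\cD)$ with $f_*(x_i)=y_i$ for all $i$ and $M(f_*)>0$.
\end{Condition}

A stationary prior with such paths and a positive spectral density has full support. Indeed, a non-zero continuous linear functional on $C^{\kappa+2}(\cD)$ is a compactly supported distribution with non-zero Fourier transform, so it has positive variance. This covers the squared exponential (SE) kernel and the Mat\'ern kernels with $\nu>\kappa+2$. Observations with Gaussian noise can be absorbed in the prior, since they do not change its support.

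Let $P$ be the Gaussian law of the process $Y$ given the data. It is the image of the prior under a continuous affine projection onto the interpolants. Its support is thus the set of all interpolants in $C^{\kappa+2}(\cD)$, and $P(\cE_\kappa)>0$. The exact posterior is
\[
\Pi=P(\,\cdot\mid Y\in\cE_\kappa).
\]

\subsection{Finite-dimensional models}

An \emph{admissible model with $q$ inequalities} is a random function
\[
\hY=\phi_0+\sum_{i=1}^m\xi_i\phi_i,
\]
with $m$ arbitrary and $\phi_0,\dots,\phi_m$ continuous, which has the following two properties.
\begin{enumerate}
\item The vector $\Bxi$ has a log-concave law, possibly degenerate, carried by a polyhedron $\cC\subset\R^m$. The polyhedron is defined by any number of linear equalities and by $q$ affine inequalities $w_j(\Bc)\ge0$.
\item For every $\Bc\in\cC$, the function $\phi_0+\sum_i c_i\phi_i$ belongs to $\cE_\kappa$.
\end{enumerate}
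All the ingredients may depend on the prior and on the data. Every truncated multinormal law is log-concave.

\paragraph{Example 1} For boundedness and monotonicity, the model of \citet{LopezLopera2018} is admissible. There, the $\phi_i$ are tensor hat functions, and $\Bxi$ is the vector of values of the prior at the knots, conditioned on the interpolation equations and the inequalities.

\paragraph{Example 2} One may select the knots from the data, use splines, sparse grids or eigenfunctions, and alter the mean, the covariance matrix or the thresholds to compensate for the discretisation. The model stays admissible as long as its inequalities imply the constraint.

\paragraph{Example 3} Taking some $\phi_i=0$ gives auxiliary variables. The non-negative functions $1+c_1\cos2\pi x+c_2\sin2\pi x$ form a disc. By \citet{BenTal2001}, a polyhedron with $O(\log(1/\eps))$ inequalities projects onto an inner $\eps$-approximation of this disc. Any law on the disc is then within $O(\eps)$ of the projection of some law on the polyhedron. That law need not be log-concave.

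\subsection{Optimal orders of convergence}

For a norm $\|\cdot\|_{\mathbb B}$ on functions, the \emph{error} of a model is the infimum of the $\eps>0$ for which some coupling of $Y\sim\Pi$ and $\hY$ satisfies
\[
\Pr(\|Y-\hY\|_{\mathbb B}>\eps)\le\eps .
\]
This is the Prokhorov distance between their laws \citep{Strassen1965}. Let $e(q;\mathbb B)$ be the infimum of the errors of admissible models with at most $q$ inequalities and $\phi_i\in\mathbb B$.

\begin{theorem}\label{thm}
Let $\kappa\in\{0,1,2\}$ and assume Condition~\ref{cond}. The constants below are positive and depend on $d$, the constraint, the prior and the data.
\begin{enumerate}
\item[(i)] For all $q\ge2$,
\[
c\,q^{-2/D}\le e(q;C^\kappa)\le C\,q^{-2/D}\sqrt{\log q}.
\]
\item[(ii)] If the prior has $C^\infty$ paths, then $e(q;L^p)=q^{-2/D+o(1)}$ as $q\to\infty$, for every $1\le p\le\infty$.
\item[(iii)] For $\kappa\in\{0,1\}$, the hat model of Example 1, on the grid of Proposition~\ref{prop:upper}, has error at most $Cq^{-2/d}\sqrt{\log q}$ in the uniform norm.
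\end{enumerate}
\end{theorem}

The theorem follows from Propositions~\ref{prop:upper}, \ref{prop:strong} and~\ref{prop:weak}. By Markov's inequality, a Prokhorov error $\eps$ implies an $r$-Wasserstein error of at least $\eps^{1+1/r}$. Thus (i) also bounds the quadratic Wasserstein error in $C^\kappa$ from below by $cq^{-3/D}$.

\subsection{Notation and standard tools}

Constants $c,C>0$ may change from line to line. They never depend on the model or on $\eps$. We write $|S|$ for the volume of a set $S$, and $\sd$ for a standard deviation. Symbols $\Pr$ and $\E$ refer to a coupling, extended so as to carry $\Bxi$ and any independent noise we need. A subscript $P$ refers to the Gaussian law. We use the following facts.

\begin{enumerate}
\item[(F1)] Products and affine images of log-concave laws are log-concave, and so are marginals of log-concave functions. Gaussian measures on separable Banach spaces are log-concave \citep{Prekopa1973,Borell1974}. Their norms have Gaussian tails, by Fernique's theorem \citep{Bogachev1998}.

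\item[(F2)] A log-concave vector $V\in\R^k$ with invertible covariance matrix $\Sigma$ has a density satisfying
\[
p(v)\le C_k(\det\Sigma)^{-1/2}\exp\{-c_k|\Sigma^{-1/2}(v-\E V)|\}
\]
\citep{Kim2016}. For $k=1$, an interval $I$ therefore has probability at most $C|I|/\sd(V)$. It also follows that if $V\ge0$ and $\Pr(V\le b)\ge1/2$, then $\E V\le Cb$, and $\E[V1_A]\le Cb\,\alpha\log(e/\alpha)$ whenever $\Pr(A)\le\alpha\le1$.

\item[(F3)] Let $\Theta$ be a measurable concave function of $Y$, with $P(\Theta\ge c_0)\ge c_0>0$. Then $r\mapsto P(\Theta\ge r)$ is Lipschitz on $(-\infty,c_0/2]$, with a constant depending only on $c_0$. Indeed, its logarithm is concave by (F1) and lies in $[\log c_0,0]$ on $(-\infty,c_0]$.

\item[(F4)] An affine function which is non-negative on the non-empty polyhedron $\cC$ coincides there with $\lambda_0+\sum_{j=1}^q\lambda_jw_j$, for some $\lambda_0,\dots,\lambda_q\ge0$ \citep[Corollary 7.1h]{Schrijver1986}.
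\end{enumerate}

\section{Approximation on tensor grids}
\label{sec:upper}

\begin{proposition}\label{prop:upper}
Assume Condition~\ref{cond}, and let $1/h$ be a large integer. There is an admissible truncated Gaussian model with $O(h^{-D})$ inequalities and error $O(h^2\sqrt{\log(1/h)})$ in $C^\kappa$. For $\kappa\in\{0,1\}$, the same bounds hold in the uniform norm for the hat model whose knots, in each coordinate, are the multiples of $h$, the coordinates of the design points, $h^2$ and $1-h^2$.
\end{proposition}

\begin{proof}
We construct a finite-rank linear operator $Q_h$ and a minimum $M_h(f)$ of $O(h^{-D})$ affine functions of the coefficients of $Q_hf$. Every coefficient vector with $M_h\ge0$ will give an element of $\cE_\kappa$, and in the required norm we will have
\begin{equation}\label{eq:second}
\|Q_hf-f\|+|M_h(f)-M(f)|\le Ch^2\|f\|_{C^{\kappa+2}}.
\end{equation}

This suffices. Put $r=C'h^2\sqrt{\log(1/h)}$ with $C'$ large. By (F1), the right side of \eqref{eq:second} at $f=Y$ exceeds $r$ with $P$-probability at most $h^2$. By (F3), $P(|M(Y)|\le r)\le Cr$. So the events $\{M(Y)\ge0\}$ and $\{M_h(Y)\ge0\}$ differ by probability $O(r)$, and the corresponding conditional laws of $Y$ are within $O(r)$ in total variation. A maximal coupling shows that the law of $Q_hY$ given $M_h(Y)\ge0$ has error $O(r)$.

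\emph{Hat functions.} Let $Q_h$ be multilinear interpolation. Since the design points are knots, the resulting law is that of Example 1. For $\kappa=0$, let $M_h$ be the smallest slack at a knot. Then \eqref{eq:second} is the usual interpolation estimate. For $\kappa=1$, let $M_h$ be the smallest difference quotient along a grid edge. A quotient in direction $i$ is within $Ch^2\|f\|_{C^3}$ of $\partial_if$ at the midpoint of the edge. These midpoints form a tensor grid with gaps at most $h$. Because of the knots $h^2$ and $1-h^2$, it comes within $h^2$ of each face of $\cD$. Interpolating $\partial_if$ on it gives \eqref{eq:second}.

\emph{Splines.} Extend $f$ to $\R^d$ by a bounded linear extension operator for $C^{\kappa+2}$. Let $Q_hf(x)=\sum_{k\in\mathbb Z^d} f(hk)\,\mathsf B(x/h-k)$, where $\mathsf B$ is the centred tensor cubic B-spline. A derivative of $Q_hf$ of order at most $\kappa$ is an expansion in B-splines of degree at least one, whose coefficients are centred difference quotients of $f$. These B-splines are non-negative and reproduce affine functions. Hence $\|Q_hf-f\|_{C^\kappa}\le Ch^2\|f\|_{C^{\kappa+2}}$.

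On each cell, write the derivatives of order $\kappa$ of $Q_hf$ in the tensor cubic Bernstein basis. Each is within $Ch^2\|f\|_{C^{\kappa+2}}$ of an affine function. Its Bernstein coefficients therefore agree, to the same order, with the corresponding derivative of $f$ at the control points. Its values are convex combinations of these coefficients. For $\kappa=0,1$, we take for $M_h$ the smallest slack of a Bernstein coefficient, and all the claims follow.

For $\kappa=2$, the coefficients are symmetric matrices $A$. Let $M_h$ be the smallest of the quantities $A_{ii}$ and $v^\top Av-h^2\tr A$, where $v$ ranges over the $O(h^{1-d})$ points of $h\mathbb Z^d$ with $\|v\|_\infty=1$. On a face of this cube, the multilinear interpolant of $v^\top Av$ exceeds $v^\top Av$ by $\sum_i\theta_iA_{ii}$, with $0\le\theta_i\le h^2/4$. Thus $M_h\ge0$ makes every $A$ positive semidefinite, and the spline is convex. The same identity gives \eqref{eq:second}.
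\end{proof}

\section{Lower bound for general sets of linear inequalities}
\label{sec:lower}

\subsection{Paths close to the constraint}
\label{sec:contact}

Write $G=G_Y$. We use a chart of $T$ in $\R^D$. For $\kappa=0,1$, it is $z=x$, with the lower bound or the first partial derivative. For $\kappa=2$, it is $z=(x,\bar v)$, with $v=(1,\bar v)$ and $|\bar v|<1$.

Lemma~\ref{lem:contact} provides a closed ball $B_0$ in this chart, lying over the interior of $\cD$, and a concentric closed ball $B$ of at most half its radius, with properties \eqref{eq:P1}--\eqref{eq:P3} below. For $z\in B$, let $J_z=(G(z),\nabla G(z))\in\R^{1+D}$. The first property is that, for $z,z'\in B$ and $\beta\in\R$,
\begin{equation}\label{eq:P1}
cI\preceq\cov_P(J_z)\preceq CI,\qquad \sd_P\big(G(z)-\beta G(z')\big)\ge c|z-z'|.
\end{equation}

Gaussian regression gives $Y=R_z+\Psi_zJ_z$, with $\Psi_z=\cov_P(Y,J_z)\cov_P(J_z)^{-1}$. Under $P$, the residual $R_z$ is independent of $J_z$. The function $G_{R_z}$ and its gradient vanish at $z$. Put
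\[
\rho_z(z')=\begin{cases}|z'-z|^2&\text{if }z'\in B_0,\\ 1&\text{if }z'\in T\setminus B_0,\end{cases}
\qquad
\Theta_z=\inf_{z'\ne z}\frac{G_{R_z}(z')}{\rho_z(z')}.
\]
Notice that $\Theta_z$ is a concave function of $Y$. The second property is that, for some $c_0\in(0,1)$,
\begin{equation}\label{eq:P2}
P\big(\Theta_z\ge c_0,\ \|R_z\|_{C^{\kappa+2}}\le C\big)\ge c_0\qquad(z\in B).
\end{equation}

Write points of $\R^{1+D}$ as $\zeta=(\zeta_0,\zeta')$. For $\gamma\in(0,c_0]$ and $t>0$, let
\[
\Delta_t(\zeta)=\big(t+\tfrac12t\,\zeta_0,\ \tfrac12\sqrt{\gamma t}\,\zeta'\big).
\]
Let $O_t$ and $O_t^-$ be the images under $\Delta_t$ of the centred balls of radii $1$ and $1/2$. Their volumes are proportional to $t^{1+D/2}$. Define
\[
A_{z,t}=\{\Theta_z\ge\gamma,\ J_z\in O_t\}.
\]
The third property is that, for $t$ smaller than a constant depending on $\gamma$,
\begin{equation}\label{eq:P3}
G\ge\tfrac12\gamma\rho_z\ \text{ on $T$, and so } Y\in\cE_\kappa,\quad\text{on the event }A_{z,t}.
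\end{equation}

Each $A_{z,t}$ may be much rarer than the failure of a coupling. However, these events are disjoint for distant points. Lemma~\ref{lem:cubes} draws the following consequence. If $\Pr(\Omega^c)\le2\eps$ and $b>0$ is fixed, then
\begin{equation}\label{eq:P4}
\Pr(A_{z,t}\setminus\Omega)\le b\,t^{1+D/2}\qquad(z\in B\setminus N_t),
\end{equation}
where $N_t$ is a union of cubes of a grid of side $\sqrt t$, with $|N_t|\le C\eps/t$.

\subsection{Counting the inequalities}

\begin{proposition}\label{prop:count}
Assume Condition~\ref{cond}, and couple $Y\sim\Pi$ with an admissible model with $q$ inequalities. Fix $c_1,C_1>0$. Suppose that, for each $z$ in a set $Z\subset B$ with $|Z|\ge c_1$, there are $X_z\in\R$, $U_z=(U_{z,0},U_z')\in\R^{1+D}$ and an event $A_z$ such that:
\begin{enumerate}
\item[(a)] $X_z$ is an affine function of $\Bxi$ which is non-negative on $\cC$, and $\E X_z\ge c_1$;
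\item[(b)] $(\Bxi,U_z)$ is log-concave, and $\Pr(|U_z-J_z|\le C_1\sqrt\tau)\ge0.9$;
\item[(c)] $\Pr(A_z)\ge c_1\tau^{1+D/2}$ and $\E[X_z\mid A_z]\le C_1\tau$, and on $A_z$ we have $|U_{z,0}|\le C_1\tau$ and $|U_z'|\le C_1\sqrt\tau$.
\end{enumerate}
Then $q\ge c\,\tau^{-D/2}$, provided that $\tau$ is smaller than a constant independent of the model.
\end{proposition}

\begin{proof}
\emph{Step 1: covariance of $U_z$.} Let $\theta$ be a unit vector. By (b) and Chebyshev's inequality, $\theta^\top J_z$ lies with probability at least $1/2$ in an interval of length $C(\sd(\theta^\top U_z)+\sqrt\tau)$. Its density is bounded, by \eqref{eq:P1} and $\Pi\le P/P(\cE_\kappa)$. Hence $\sd(\theta^\top U_z)\ge c$ for small $\tau$. Conversely, $\theta^\top U_z$ lies in a bounded interval with probability at least $1/2$, so (F2) bounds its standard deviation. Thus $cI\preceq\cov(U_z)\preceq CI$.

\emph{Step 2: selecting an inequality.} Put $W_0=1$ and $W_j=w_j(\Bxi)$. By (F4), $X_z=\sum_{j=0}^q\lambda_jW_j$ with $\lambda_j\ge0$. By (a) and (c),
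\[
\sum_j\lambda_j\E[W_j\mid A_z]\le C\tau\sum_j\lambda_j\E W_j .
\]
So some $j=j(z)$ has $\E W_j>0$ and $\E[W_j\mid A_z]\le C\tau\E W_j$. For small $\tau$ we have $j\ne0$. With $W=W_j/\E W_j$, Markov's inequality gives
\begin{equation}\label{eq:rare}
\Pr\big(|U_{z,0}|\le C\tau,\ |U_z'|\le C\sqrt\tau,\ 0\le W\le C\tau\big)\ge c\,\tau^{1+D/2}.
\end{equation}

\emph{Step 3: from a rare event to a correlation.} Let $(\mathsf N_0,\mathsf N',\mathsf N'')\in\R^{1+D+1}$ be an independent standard Gaussian vector. Consider the log-concave vector
\[
V=\big(U_{z,0}+\tau\mathsf N_0,\ U_z'+\sqrt\tau\,\mathsf N',\ W+\tau\mathsf N''\big),
\]
with covariance matrix $\Sigma$. By Step 1 and the Schur complement formula, $\det\Sigma$ is within constant factors of
\begin{equation}\label{eq:schur}
\min_{\theta=(\theta_0,\theta')}\big\{\var(W-\theta^\top U_z)+\tau^2\theta_0^2+\tau|\theta'|^2+\tau^2\big\}.
\end{equation}
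In particular, $\det\Sigma\ge c\tau^2$. By \eqref{eq:rare}, $V$ lies with probability at least $c\tau^{1+D/2}$ in a centred box of volume $C\tau^{2+D/2}$. Its density is therefore at least $c/\tau$ at a point $v$ whose last coordinate is $O(\tau)$. Now (F2) yields both
\[
\det\Sigma\le C\tau^2\qquad\text{and}\qquad|\Sigma^{-1/2}(v-\E V)|\le C.
\]
Since $\E W=1$, the second bound gives $\sd(W)\ge c$. The first shows that the minimiser in \eqref{eq:schur} satisfies
\[
\sd(W-\theta^\top U_z)\le C\tau,\qquad|\theta_0|\le C,\qquad|\theta'|\le C\sqrt\tau .
\]
Using Step 1 and then $\sd(W)\ge c$, we obtain
\begin{equation}\label{eq:corr}
\sd(W-\theta_0U_{z,0})\le C\sqrt\tau,\qquad c\le|\theta_0|\le C.
\end{equation}

\emph{Step 4: separation.} Suppose that $j(z)=j(z')$. By \eqref{eq:corr}, $\sd(U_{z,0}-\beta U_{z',0})\le C\sqrt\tau$ for some $|\beta|\le C$. By (b), $G(z)-\beta G(z')$ lies in an interval of length $C\sqrt\tau$ with $\Pi$-probability at least $1/2$, hence with $P$-probability at least $P(\cE_\kappa)/2$. It is Gaussian under $P$, so its standard deviation is at most $C\sqrt\tau$. By \eqref{eq:P1}, $|z-z'|\le C\sqrt\tau$. Thus $Z$ is covered by $q$ balls of radius $C\sqrt\tau$, and $c_1\le Cq\tau^{D/2}$.
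\end{proof}

\subsection{Lower bound in the $C^\kappa$ norm}

\begin{proposition}\label{prop:strong}
Assume Condition~\ref{cond}. For $\eps$ small enough, an admissible model with error less than $\eps$ in $C^\kappa$ has at least $c\,\eps^{-D/2}$ inequalities.
\end{proposition}

\begin{proof}
Choose a coupling in which $\Omega=\{\|Y-\hY\|_{C^\kappa}\le\eps\}$ has probability at least $1-\eps$. Let $\gamma=c_0$ and $\tau=K_0\eps$, with a constant $K_0\ge1$. Put
\[
X_z=U_{z,0}=G_{\hY}(z),\qquad U_z'=\Big(\frac{G_{\hY}(z+\sqrt\tau e_i)-G_{\hY}(z)}{\sqrt\tau}\Big)_{1\le i\le D}.
\]
On $\Omega$, we have $|X_z-G(z)|\le C\tau$ and $|U_z'-\nabla G(z)|\le C\sqrt\tau(1+\|Y\|_{C^{\kappa+2}})$. This gives (b) in Proposition~\ref{prop:count}. It also gives (a), because $G(z)$ is non-negative with bounded density under $\Pi$.

By \eqref{eq:P1}--\eqref{eq:P3} and independence, there is $b>0$ such that
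\[
\Pi\big(A_{z,\tau}\cap\{\|R_z\|_{C^{\kappa+2}}\le C\}\big)\ge2b\,\tau^{1+D/2}.
\]
Let $A_z$ be the intersection of this event with $\Omega$. On it, $\|Y\|_{C^{\kappa+2}}$ is bounded. By \eqref{eq:P4}, (c) holds for $z\in Z=B\setminus N_\tau$. Since $|N_\tau|\le C/K_0$, a large $K_0$ gives $|Z|\ge|B|/2$, and Proposition~\ref{prop:count} applies.
\end{proof}

\section{Extension to weaker norms}
\label{sec:weak}

Closeness in $L^1$ does not control the slack of the model at a given point. A model might add a thin correction to each path just where it approaches the constraint. We show that log-concavity excludes this. It makes the conditional mean of the slack almost affine, so that its value near the constraint can be extrapolated from ordinary paths.

\begin{proposition}\label{prop:weak}
Assume Condition~\ref{cond} and that the prior has $C^\infty$ paths. Fix $a\in(0,1)$. For $\eps$ small enough, an admissible model with error less than $\eps$ in $L^1$ has at least $c\,\eps^{-(1-a)D/2}$ inequalities.
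\end{proposition}

\begin{proof}
We verify the assumptions of Proposition~\ref{prop:count} with $\tau=\eps^{1-a}$. Let $\eta>0$ be a small number, depending only on $D$, to be fixed in Step 3. Lemma~\ref{lem:flat} gives $\gamma,\delta>0$ and numbers $p_z\in[c,C]$ such that, for $z\in B$ and Borel sets $S$,
\begin{align}
\Pi(\Theta_z\ge\gamma,\ J_z\in S)&\ge(1-\eta)p_z|S| &&\text{if }S\subset O_t,\ t\le\delta,\label{eq:flatlow}\\
\Pi(J_z\in S)&\le(1+\eta)p_z|S| &&\text{if }S\subset\{|\zeta|\le2\sqrt\delta\}.\label{eq:flatup}
\end{align}
We take $\delta$ small enough that $O_\delta\subset\{|\zeta|\le\sqrt\delta\}$ and that the doubles of cubes of side $\sqrt\delta$ meeting $B$ lie inside $B_0$.

\emph{Step 1: the two statistics.} Let $k$ be a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,s$, rescaled to bandwidth $h=\eps^{a/(d+4)}$. Let $U_z$ consist of the value and the gradient of $G_{k*\hY}$ at $z$, plus independent noise uniform on the ball of radius $\tau$. Then
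\[
|U_z-J_z|\le\tau+Ch^{-d-3}\|\hY-Y\|_{L^1}+Ch^{s-3}\|Y\|_{C^s}.
\]
Fix $s\ge5$ with $h^{s-3}\le\eps$. By (F1), in a suitable coupling there is an event $\Omega$ with $\Pr(\Omega^c)\le2\eps$ on which
\begin{equation}\label{eq:Omega}
\|\hY-Y\|_{L^1}\le\eps,\qquad\|Y\|_{C^s}\le\log(1/\eps),\qquad\sup_{z\in B}|U_z-J_z|\le2\tau.
\end{equation}
This proves (b).

Next, let $\tilde k$ be a smooth, even, compactly supported probability density, rescaled to bandwidth $\sqrt\tau$. For $z\in B_0$, put
\[
X_z=G_{\tilde k*\hY}(z),\qquad\widetilde G(z)=G_{\tilde k*Y}(z),\qquad\mu(z)=\E X_z.
\]
Convolution with $\tilde k$ preserves each of the three constraints, so $X_z$ is non-negative on $\cC$. We have $|\widetilde G-G|\le C\tau\|Y\|_{C^{\kappa+2}}$. For smooth $\chi$ supported in $B_0$, integration by parts gives
\begin{equation}\label{eq:parts}
\Big|\int\chi(z)\big(X_z-\widetilde G(z)\big)dz\Big|\le C\eps\|\chi\|_{C^\kappa}\quad\text{on }\Omega.
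\end{equation}
If $\chi\ge0$ is deterministic, $\int\chi X_z\,dz$ is a non-negative log-concave variable. By \eqref{eq:parts} and (F2),
\begin{equation}\label{eq:mu}
\int\chi\mu\le C\Big(\int\chi+\eps\|\chi\|_{C^\kappa}\Big).
\end{equation}
On $\Omega$ we also have $\int_B|X_z-G(z)|dz\le C\eps\tau^{-\kappa/2}+C\tau\log(1/\eps)$, which tends to zero. As in Proposition~\ref{prop:strong}, it follows that $\mu(z)\ge c$ outside a subset of $B$ of volume $o(1)$. This proves (a) outside that subset.

\emph{Step 2: the density of $U_z$ is almost constant.} Let $F_z$ be the log-concave density of $U_z$. A \emph{test set at depth $t$} is the image under $\Delta_t$ of a ball of radius $1/8$ contained in the unit ball. Choose $b$ in \eqref{eq:P4} so that $b\,t^{1+D/2}\le\eta p_z|S|$ for all test sets $S$ and all $z$. Let $S^+$ be the $2\tau$-neighbourhood of $S$. Choose a constant $K_0\ge1$ so large that, for $K_0\tau\le t\le\delta$, we have $|S^+|\le(1+\eta)|S|$ and $\Delta_t^{-1}(S^+)$ lies in the concentric ball of radius $1/7$.

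For such $t$ and $z\in B\setminus N_t$, equations \eqref{eq:P4}, \eqref{eq:flatlow} and \eqref{eq:Omega} give $\Pr(U_z\in S^+)\ge(1-2\eta)p_z|S|$. So the convex set $\{F_z\ge(1-3\eta)p_z\}$ meets every $S^+$. Every open half-space whose boundary meets $O_t^-$ contains some $S^+$. By separation,
\begin{equation}\label{eq:Flow}
F_z\ge(1-3\eta)p_z\quad\text{on }O_t^-.
\end{equation}
For small $\eps$ the set $N_\delta$ is empty, so \eqref{eq:Flow} holds at $t=\delta$ for all $z\in B$.

For a test set at depth $\delta$, equations \eqref{eq:flatup} and \eqref{eq:Omega} give $\Pr(U_z\in S)\le(1+2\eta)p_z|S|$ when $\eps$ is small. If $|\Delta_\delta^{-1}(\zeta)|\le3$, the set $\frac18\zeta+\frac78O_\delta^-$ contains such a test set. On it, $F_z\ge F_z(\zeta)^{1/8}((1-3\eta)p_z)^{7/8}$. Hence $F_z(\zeta)\le(1+2\eta)^8(1-3\eta)^{-7}p_z$. This applies to every point of $K_t=\operatorname{conv}(O_t^-\cup O_\delta^-)$. Therefore, with an absolute implied constant,
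\begin{equation}\label{eq:Fflat}
F_z=(1+O(\eta))\,p_z\quad\text{on }K_t,\qquad\text{for }K_0\tau\le t\le\delta,\ z\in B\setminus N_t.
\end{equation}

\emph{Step 3: extrapolation.} Fix a non-zero smooth $\psi\ge0$ supported in the ball of radius $1/2$. Let $\omega_z$ be the product of $\psi\circ\Delta_\delta^{-1}$ and an affine function, determined by
\begin{equation}\label{eq:omega}
\E[\omega_z(J_z)L(J_z)]=L(0)\quad\text{for every affine function }L.
\end{equation}
In the coordinates $\Delta_\delta^{-1}(\zeta)$, the origin becomes $(-2,0)$. By \eqref{eq:flatlow} and \eqref{eq:flatup}, the Gram matrix of this linear system is comparable to $p_z|O_\delta|I$, with constants depending only on $D$. Thus $\omega_z$ exists and $\|\omega_z\|_\infty\le C_D/(p_z|O_\delta|)$. By \eqref{eq:Fflat}, $\E|\omega_z(U_z)|\le C_D$. Differentiation under the expectation shows that the Gram matrix is smooth in $z$. So $(z,\zeta)\mapsto\omega_z(\zeta)$ is smooth, and it does not depend on the model. Define
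\[
I_z=\E[\omega_z(U_z)X_z].
\]

Let $t,z$ be as in \eqref{eq:Fflat}, and put $m(\zeta)=\E[X_z\mid U_z=\zeta]$. Lemma~\ref{lem:affine} gives an affine function $L$ with
\begin{equation}\label{eq:mL}
\sup_{K_t}|m-L|\le C\sqrt\eta\,\inf_{K_t}m,
\end{equation}
where $C$ is absolute. (The pair $(U_z,X_z)$ has a density unless $X_z$ is constant, and in that case \eqref{eq:mL} is trivial.) For small $\eta$, we have $m/2\le L\le2m$ on $K_t$. In particular, $L\ge0$ on $O_\delta^-$ and $\int_{O_\delta^-}L\le C\mu(z)$. The coefficients of $L$ are therefore $O(\mu(z))$. By \eqref{eq:Omega} and \eqref{eq:omega},
\[
\E[\omega_z(U_z)L(U_z)]=L(0)+O(\tau\mu(z))=L(t,0)+O(t\mu(z)).
\]
By \eqref{eq:mL}, the left side differs from $I_z$ by at most $C_D\sqrt\eta\,L(t,0)$. We now fix $\eta$ so that $C_D\sqrt\eta\le1/2$. Then $L(t,0)\le2I_z+Ct\mu(z)$. A non-negative affine function on $O_t^-$ is at most twice its value at the centre $(t,0)$. Hence
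\begin{equation}\label{eq:edge}
0\le\E[X_z\mid U_z\in O_t^-]\le4L(t,0)\le8I_z+Ct\mu(z).
\end{equation}

\emph{Step 4: averaging over $z$.} Consider the depths $t_i=2^{-i}\delta$, down to the one, $t_*$, which lies in $[K_0\tau,2K_0\tau)$. Let $t(z)$ be the smallest of them for which $z\notin N_{t(z)}$. The indicator of $N_t$ is bounded by a smooth $\chi_t\ge0$, supported on the doubled cubes, with $\int\chi_t\le C\eps/t$ and $\|\chi_t\|_{C^\kappa}\le C/t$. By \eqref{eq:mu}, $\int_{N_t}\mu\le C\eps/t$ and $\int_B\mu\le C$. If $t(z)>t_*$, then $z\in N_{t(z)/2}$. Summing over the depths,
\begin{equation}\label{eq:avg1}
\int_Bt(z)\mu(z)\,dz\le C\tau+C\eps\log(1/\eps)\le C\tau.
\end{equation}

Fix a smooth $\chi\ge0$, supported in $B$ and equal to one on a smaller ball $B'$. We claim that
\begin{equation}\label{eq:avg2}
\int\chi(z)I_z\,dz\le C\tau.
\end{equation}
The left side is $\E\int\chi\,\omega_z(U_z)X_z\,dz$. By \eqref{eq:parts} and (F2), the event $\Omega^c$ contributes $O(\eps\log(1/\eps))$. On $\Omega$, we make three replacements.
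\begin{itemize}
\item Replacing $\omega_z(U_z)$ by $\omega_z(J_z)$ costs $O(\tau\int\chi\mu)=O(\tau)$.
\item Replacing $X_z$ by $\widetilde G(z)$ costs $O(\eps\log^2(1/\eps))$. Here we apply \eqref{eq:parts}, path by path, to $z\mapsto\chi(z)\omega_z(J_z)$, whose $C^\kappa$ norm is at most $C(1+\|Y\|_{C^5})^2$.
\item Replacing $\widetilde G(z)$ by $G(z)$ costs $O(\tau)$.
\end{itemize}
Restoring $\Omega^c$ costs $O(\eps\log(1/\eps))$, by (F1). We are left with $\int\chi(z)\E[\omega_z(J_z)G(z)]dz$. This is zero by \eqref{eq:omega}, because $G(z)$ is the first coordinate of $J_z$. This proves \eqref{eq:avg2}.

By \eqref{eq:avg1} and \eqref{eq:avg2}, the non-negative right side of \eqref{eq:edge}, taken at $t=t(z)$, has integral $O(\tau)$ over $B'$. It is thus at most $C\tau$ on half of $B'$. Remove from this half the set $N_{t_*}$ and the exceptional set of Step 1, both of volume $o(1)$. On the remaining set $Z$, we have $t(z)=t_*$, and \eqref{eq:Flow} and \eqref{eq:edge} give (c) for $A_z=\{U_z\in O_{t_*}^-\}$. Proposition~\ref{prop:count} concludes the proof.
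\end{proof}

\section{Conclusions}
\label{sec:concl}

For smooth priors with full support and strictly feasible data, we have found the optimal exponent for approximating a constrained GP posterior by log-concave models whose linear inequalities imply the constraint everywhere. It takes about $\eps^{-d/2}$ inequalities for boundedness or monotonicity, and about $\eps^{-(d-1/2)}$ for convexity. For the SE kernel, this holds in every $L^p$ norm.

This answers, at the level of exponents, the questions of \citet{LopezLopera2018} on knots and tensorisation. With their SE kernel, and for boundedness or monotonicity, the hat basis has the optimal exponent once the design coordinates and two boundary knots per variable are added. No admissible choice of knots, basis or auxiliary variables improves it. A better exponent requires leaving this setting, for instance through priors with smaller support such as additive ones, through non-linear constraints, or through coefficient laws which are not log-concave.

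The results have limitations. They count inequalities at fixed dimension, and they are not lower bounds on the running time of arbitrary samplers. They concern the law of the path, so particular posterior summaries may converge faster. Rougher priors are not covered, and we have not determined the optimal constants or whether the factor $\sqrt{\log q}$ is needed. Finally, Farkas' lemma is available to us because the model satisfies the constraint everywhere. Whether the same exponents hold for all truncated Gaussian models, including those which may violate the constraint, remains open.

\appendix
\section{Supporting lemmas}
\label{app}

The notation is that of Section~\ref{sec:contact}. Condition~\ref{cond} is assumed in the first three lemmas.

\begin{lemma}\label{lem:contact}
The balls $B\subset B_0$ can be chosen so that \eqref{eq:P1}, \eqref{eq:P2} and \eqref{eq:P3} hold.
\end{lemma}

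\begin{proof}
We first construct an interpolant whose slack has a single, non-degenerate zero. Move the origin to an interior point of $\cD$ whose first coordinate differs from those of the design points. Write $x=(x^1,\bar x)$. Define $f_1$ and a polynomial $\pi$ as follows.
\begin{itemize}
\item If $\kappa=0$, let $f_1=\ell+g\,(f_*-\ell)$. Here $0\le g\le1$ is smooth, zero near $0$ and one outside a small ball. Let $\pi=|x|^2$.
\item If $\kappa=1$, let $f_1(x)=f_*(g(x^1),\bar x)$. Here $g$ is smooth, non-decreasing, constant near $0$ and the identity outside a small interval. Let $\pi=(x^1)^3/3+x^1|\bar x|^2$.
\item If $\kappa=2$, let $f_1=l+g\circ(f_*-l)$, with $l$ the tangent plane of $f_*$ at $0$. Here $g$ is smooth, convex and non-decreasing on $[0,\infty)$, constant near $0$ and the identity outside a small interval. Let $\pi=|\bar x|^2+|x|^4$.
\end{itemize}
In each case $f_1\in\cE_\kappa$, and $G_{f_1}$ vanishes near $z=0$. Also, $f_1=f_*$ outside a small closed ball or slab $\mathcal N$ containing no design point. The upper slack for $\kappa=0$, and the slacks with $i\ge2$ for $\kappa=1$, remain positive.

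Let $\chi$ be smooth, equal to one near $\mathcal N$ and zero at the design points. Put $f_0=f_1+\lambda\chi\pi$. Near $\mathcal N$, this adds to the remaining slacks $\lambda|x|^2$ if $\kappa=0,1$, and
\[
\lambda\big(2|\bar v|^2+4|x|^2|v|^2+8(x^\top v)^2\big)
\]
if $\kappa=2$, where $\bar v$ denotes the last $d-1$ coordinates of $v$. For small $\lambda>0$, the function $G_{f_0}$ is therefore positive on $T\setminus\{0\}$, vanishes at $0$ and has a positive definite Hessian there. Choose a ball $B_0$ centred at $0$, lying over interior points other than the design points, and $c_0>0$, such that $\nabla^2G_{f_0}\succeq4c_0I$ on $B_0$ and $G_{f_0}\ge2c_0$ off $B_0$.

For $z\in B_0$, the map $f\mapsto(G_f(z),\nabla G_f(z))$ sends the interpolants onto $\R^{1+D}$. For $\kappa=2$, this holds because the vectors $\nabla^2f(x)v$ and $\nabla^3f(x)[v,v,\cdot]$ can be prescribed freely. So $\cov_P(J_z)$ is invertible, and continuity gives the first part of \eqref{eq:P1}. It follows that $\Psi_z$ is uniformly bounded as a map into $C^s(\cD)$, for each $s\ge\kappa+2$ such that the paths are $C^s$. Next,
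\[
G(z)-\beta G(z')=(1-\beta)G(z')+(z-z')^\top\nabla G(z')+O(|z-z'|^2\|Y\|_{C^{\kappa+2}}).
\]
Its standard deviation is at least $c|z-z'|-C|z-z'|^2$. This gives the second part of \eqref{eq:P1} if the radius $r$ of $B$ is small.

The event $\{\|Y-f_0\|_{C^{\kappa+2}}\le r\}$ has positive probability. On it, $|J_z|\le Cr$ and $\|R_z-f_0\|_{C^{\kappa+2}}\le Cr$ for all $z\in B$. For small $r$, we get $\nabla^2G_{R_z}\succeq2c_0I$ on $B_0$ and $G_{R_z}\ge c_0$ off $B_0$, so that $\Theta_z\ge c_0$. Decreasing $c_0$ gives \eqref{eq:P2}.

Finally, write $J_z=(\zeta_0,\zeta')$. Taylor's formula for $\Psi_zJ_z$ gives
\[
G(z')=G_{R_z}(z')+\zeta_0+(z'-z)^\top\zeta'+O(|J_z|\rho_z(z'))\quad(z'\in B_0),
\]
and $G=G_{R_z}+O(|J_z|)$ off $B_0$. On $O_t$ we have $|\zeta'|^2\le\gamma\zeta_0$, whence $\zeta_0+(z'-z)^\top\zeta'\ge-\gamma|z'-z|^2/4$. For small $t$, the remainders are at most $\gamma\rho_z/4$. This proves \eqref{eq:P3}.
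\end{proof}

\begin{lemma}\label{lem:cubes}
Let $b>0$, let $\Pr(\Omega^c)\le2\eps$, and let $\gamma,t$ be as in \eqref{eq:P3}. Then \eqref{eq:P4} holds for a union $N_t$ of grid cubes of side $\sqrt t$ meeting $B$, with $|N_t|\le C\eps/t$ and $C$ depending only on $D$, $\gamma$ and $b$.
\end{lemma}

\begin{proof}
For a closed grid cube $Q$, let $A_Q$ be the event that some $z\in Q\cap B$ satisfies $G(z)\le2t$ and $G\ge\gamma\rho_z/2$ on $B$. By \eqref{eq:P3}, it contains $A_{z,t}$ for all $z\in Q\cap B$. If two points $z,z'$ have these properties for the same path, then $\gamma|z-z'|^2/2\le2t$. So a path belongs to at most $C$ of the events $A_Q$, and $\sum_Q\Pr(A_Q\setminus\Omega)\le C\eps$. Let $N_t$ be the union of the cubes for which the summand exceeds $b\,t^{1+D/2}$. There are at most $C\eps\,t^{-1-D/2}$ of them.
\end{proof}

\begin{lemma}\label{lem:flat}
Assume that the paths are in $C^{\kappa+3}(\cD)$. Let $\varphi_z$ be the density of $J_z$ under $P$, and put $p_z=\varphi_z(0)P(\Theta_z\ge0)/P(\cE_\kappa)$. Then $c\le p_z\le C$ on $B$. For each $\eta>0$, there is $\gamma\in(0,c_0]$ such that \eqref{eq:flatlow} and \eqref{eq:flatup} hold for all small enough $\delta$.
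\end{lemma}

\begin{proof}
The bounds on $p_z$ follow from \eqref{eq:P1} and \eqref{eq:P2}. Uniformly in $z$, we have $\varphi_z(\zeta)/\varphi_z(0)\to1$ as $\zeta\to0$. By (F3), we also have $P(\Theta_z\ge r)/P(\Theta_z\ge0)\to1$ uniformly as $r\to0$. For $S\subset O_t$, \eqref{eq:P3} and independence give
\[
\Pi(\Theta_z\ge\gamma,\ J_z\in S)=\frac{P(\Theta_z\ge\gamma)}{P(\cE_\kappa)}\int_S\varphi_z.
\]
Choosing first $\gamma$ and then $\delta$ small proves \eqref{eq:flatlow}.

Under $\Pi$, the density of $J_z$ at $\zeta$ is $\varphi_z(\zeta)P(R_z+\Psi_z\zeta\in\cE_\kappa)/P(\cE_\kappa)$. If $R_z+\Psi_z\zeta\in\cE_\kappa$, then $G_{R_z}\ge-C|\zeta|$ on $T$. Let $r=|\zeta|^{1/3}$ be small. The ratio $G_{R_z}/\rho_z$ is then at least $-Cr$ outside the open ball of radius $r$ about $z$. Inside that ball, Taylor's formula shows that it differs by at most $Cr\|R_z\|_{C^{\kappa+3}}$ from its value at distance $r$ on the same ray. Thus $\Theta_z\ge-Cr(1+\|R_z\|_{C^{\kappa+3}})$. By Markov's inequality,
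\[
P(R_z+\Psi_z\zeta\in\cE_\kappa)\le P(\Theta_z\ge-\sqrt r)+C\sqrt r .
\]
The right side tends to $P(\Theta_z\ge0)$ uniformly in $z$, which proves \eqref{eq:flatup}.
\end{proof}

The last lemma is related to the equality and stability cases of the Pr\'ekopa--Leindler inequality \citep{Dubuc1977,Ball2010}. We prove the form we need directly.

\begin{lemma}\label{lem:affine}
Let $(U,X)\in\R^k\times[0,\infty)$ have a log-concave density $f$. Let $F$ be the marginal density of $U$, and $m(\zeta)=\E[X\mid U=\zeta]$. Suppose that $(1-\eta)F_0\le F\le F_0$ on a convex set $K$ with non-empty interior, where $F_0>0$ and $0<\eta\le1/12$. Then there is an affine function $L$ such that
\[
\sup_K|m-L|\le C\sqrt\eta\,\inf_Km,
\]
with $C$ an absolute constant.
\end{lemma}

\begin{proof}
Divide $f$ by $F_0$, so that $1-\eta\le F\le1$ on $K$. Let $\sigma(\zeta)$ and $Q_\zeta$ be the conditional standard deviation and quantile function of $X$. For $\eta<p<1-\eta$, consider
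\[
\Big\{(\zeta,x)\in K\times\R:\int_{-\infty}^xf(\zeta,\cdot)>p\Big\}
\quad\text{and}\quad
\Big\{(\zeta,x)\in K\times\R:\int_x^\infty f(\zeta,\cdot)>1-p\Big\}.
\]
These sets are convex by (F1) and disjoint because $F\le1$. Both project onto $K$. A separating hyperplane is therefore the graph of an affine function $L_p$. The mass of $f(\zeta,\cdot)$ below $L_p(\zeta)$ is at most $p$, and the mass above is at most $1-p$. Hence $\Pr(X\le L_p(\zeta)\mid U=\zeta)$ is within $2\eta$ of $p$.

Let $N=\lfloor1/(2\eta)\rfloor\ge6$, and let $L$ be the average of the $L_{i/N}$ for $2\le i\le N-2$. We have $Q_\zeta(\frac{i-1}N)\le L_{i/N}(\zeta)\le Q_\zeta(\frac{i+1}N)$. By monotonicity of $Q_\zeta$ and the Cauchy--Schwarz inequality,
\[
L(\zeta)-m(\zeta)\le\frac N{N-3}\int_{3/N}^1(Q_\zeta-m(\zeta))
=\frac N{N-3}\int_0^{3/N}(m(\zeta)-Q_\zeta)\le C\sqrt\eta\,\sigma(\zeta).
\]
The lower bound is symmetric.

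It remains to show that $\sigma(\zeta)\le Cm(\tilde\zeta)$ for all $\zeta,\tilde\zeta\in K$. By Chebyshev's inequality, the interval on which the conditional density at $\zeta$ is at least $1/(8\sigma(\zeta))$ has conditional probability at least $1/4$. By (F2), its length is at least $c\sigma(\zeta)$. The same holds at $\tilde\zeta$. By log-concavity, $f((\zeta+\tilde\zeta)/2,\cdot)$ is at least $c/\sqrt{\sigma(\zeta)\sigma(\tilde\zeta)}$ on an interval of length $c\sigma(\zeta)$. Since $F\le1$ on $K$, we get $\sigma(\zeta)\le C\sigma(\tilde\zeta)$. Finally, $[0,2m(\tilde\zeta)]$ has conditional probability at least $1/2$ at $\tilde\zeta$, so (F2) gives $\sigma(\tilde\zeta)\le Cm(\tilde\zeta)$.
\end{proof}

\end{document}
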